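# THE COST OF A LEADERBOARD FOR COUPLED GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard reports the win probability of every generator against every other. Shared sampling randomness is known to make one such comparison cheaper. We determine the cost of all of them, up to logarithmic factors, for every pattern of mismatch probabilities. Order the generators farthest-first, and let $\rho_n$ be the mismatch between the $n$th and its nearest predecessor. Accuracy $\varepsilon$ takes $\sum\rho_n/\varepsilon^2$ responses, summing over radii above order $\varepsilon$. We reduce the judgment cost to that of learning one table of comparisons among fixed responses. It is $\sum\rho_n^2/\varepsilon^2$ if the judge follows a ranking or a Bradley–Terry model at each prompt, and $(\sum\rho_n)^2/\varepsilon^2$ for an arbitrary judge. A standard intermediate class obeys a cubic law. The lower bounds for both resources hold on one instance. For ranking and Bradley–Terry judges, $O(m\log^2m/\eta^2)$ judgments also estimate every entry for $m$ generators to within $\eta$ times its own mismatch probability.

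## 1 INTRODUCTION

Model development seldom involves only two candidates. Checkpoints, decoding settings and quantization schemes produce a family of $m$ related generators, and the developer wants their full table of win probabilities. Each generated response has a price, and so does each judgment.

The case $m=2$ is understood. Generators run on a common seed often return the same response (Benz et al., 2026). If they differ with probability $q$, then about $q/\varepsilon^2$ responses and $q^2/\varepsilon^2$ judgments are necessary and sufficient at high precision (Luo & Cheng, 2026). Repeating that procedure for all pairs takes $\sum_{i<j}q_{ij}^2/\varepsilon^2$ judgments. This grows quadratically in $m$, even along a one-parameter sweep.

Two kinds of structure could lower the cost. Generators may be close to one another at many scales, and the judge may be consistent at each prompt. The second kind disappears on averaging, since rankings that vary with the prompt can produce cyclic win probabilities. It must therefore be used on responses, one prompt at a time.

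We combine both in a reduction that applies to any class of judges. At mismatch scale $\rho$, suppose that $n$ generators remain distinguishable. Evaluating them over an arbitrary prompt distribution costs about as much as learning one $n\times n$ table to accuracy $\varepsilon/\rho$. The most expensive scale sets the total. The reduction is tight under a growth condition on the cost of learning a table, which we verify for the standard judge models.

We then ask for every entry to an accuracy proportional to its mismatch. Under a ranking judge, all $\binom m2$ evaluations cost little more than the $m-1$ on a spanning tree.

## 2 LEADERBOARDS AND COMPARISON TABLES

Prompts $X$ are drawn from a fixed distribution. A seed at a prompt determines responses $(A_1,\dots,A_m)$ with an arbitrary joint law, and distinct seeds are independent given their prompts. The evaluator draws prompts, opens seeds, and runs any generator on any opened seed. It sees the responses but not the contents of a seed. Let $G$ count these runs.

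The judge has a comparator with $h_x(a,b)+h_x(b,a)=1$. Write $K=h-1/2$. A judgment returns an independent Bernoulli variable with mean $h_x(a,b)$, and $J$ counts judgments. Deterministic judges are a special case.

A *block* is a fresh prompt with two seeds, whose responses are $A_i$ and $A_i'$. The leaderboard consists of the independent-output win probabilities

$$W_{ij}=\mathbb E\,h_X(A_i,A_j').$$

A procedure is *accurate* if, with probability at least $1-\delta$, it estimates all $W_{ij}$ within $\varepsilon$. Throughout, $m\ge2$, $\varepsilon\le1/4$, $\delta\le1/16$, and

$$\ell=\log(m/\delta),\qquad L=\lceil\log_2(8/\varepsilon)\rceil .$$

All implied constants are universal.

### 2.1 MISMATCH RADII

Let $q$ be a pseudometric on the generators with values in $[0,1]$. A family *obeys* $q$ if $\mathbb P(A_i\ne A_j)\le q_{ij}$ for all $i,j$. The true mismatch probabilities always form such a pseudometric.

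Choose any generator $s_0$. For $n\ge1$, let $s_n$ be a remaining generator farthest from $\{s_0,\dots,s_{n-1}\}$, and call this distance $\rho_n$ (Gonzalez, 1985). The radii $\rho_n$ are nonincreasing. The points $s_0,\dots,s_n$ are pairwise at least $\rho_n$ apart, and every generator is within $\rho_n$ of one of $s_0,\dots,s_{n-1}$.

### 2.2 THE COST OF ONE TABLE

A *judge class* $\mathcal H$ is a set of finite comparison tables, closed under reordering and deleting responses. A judge belongs to $\mathcal H$ if its table on every finite set of responses at every prompt does. Tables at different prompts may be unrelated.

Let $C_\delta(n,\eta)$ be the optimal worst-case expected number of judgments for learning all entries of one $n\times n$ table in $\mathcal H$ within $\eta$, with probability $1-\delta$. This quantity involves no generators or prompts.

A function $T(n,\eta)$ is a *regular bound* for $\mathcal H$ if:

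- for $n\le2m$ and $\eta\le1/2$, some learner succeeds with probability $2/3$ at expected cost at most $T(n,\eta)$;
- $T/n$ is nondecreasing in $n$, and $T/n^2$ is nonincreasing in $n$;
- $\eta^2T$ is nonincreasing in $\eta$.

Learning an accurate table at every sampled prompt would be too expensive. Averaging over prompts needs only small bias, which randomized telescoping (Rhee & Glynn, 2015) provides at about $\eta^2$ times the price.

**Lemma 1** (A cheap table with small bias)**.** *Let $\eta=2^{-B}$ with integer $B\ge2$. For $n\le2m$ responses at one prompt, $O(B^2\eta^2T(n,\eta))$ expected judgments produce a table $\widehat K$ with zero diagonal whose entries satisfy*

$$|\mathbb E\widehat K-K|\le2\eta,\qquad \mathbb E\widehat K^2\le9B,\qquad|\widehat K|\le6/\eta. \tag{1}$$

*Proof.* Set $K_1=0$. For $2\le b\le B$, let $K_b$ be the entrywise median of $O(B)$ independent estimates of $K$ at accuracy $2^{-b}$. With probability at least $1-\eta/2$, every $K_b$ is within $2^{-b}$ of $K$. Let $\Delta_b$ be $K_b-K_{b-1}$ clipped to $\pm3\cdot2^{-b}$. Draw independent $\xi_b\sim\mathrm{Bernoulli}(4^{-b})$ and return

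$$\widehat K=\sum_{b=2}^B4^b\xi_b\Delta_b .$$

On the good event, $\sum_b\Delta_b=K_B$. In all cases, $|\sum_b\Delta_b-K|\le2$. This gives the bias bound. Given the $\Delta_b$, the second moment is at most $(3/2)^2+\sum_b4^b\Delta_b^2\le9B$. The magnitude is at most $\sum_b3\cdot2^b\le6/\eta$.

We compute $K_b$ only if $\xi_b$ or $\xi_{b+1}$ equals one. Its expected cost is $O(B4^{-b}T(n,2^{-b}))$, which is $O(B\eta^2T(n,\eta))$ by regularity. □

## 3 MULTISCALE EVALUATION AND RESOURCE COMPLEXITY

### 3.1 REFINING THE LEADERBOARD BY SCALE

For $0\le k\le L$, put $r_k=2^{-k}$ and

$$S_k=\{s_0\}\cup\{s_n:\rho_n>r_k\}.$$

Then $S_0=\{s_0\}$, and every generator is within $r_k$ of $S_k$. Each $u\in U_k:=S_k\setminus S_{k-1}$ has a *parent*, a nearest point of $S_{k-1}$, at distance at most $2r_k$.

Let $\pi_L(i)$ be a point of $S_L$ nearest to $i$. Let $\pi_{k-1}(i)$ be the parent of $\pi_k(i)$ if $\pi_k(i)\in U_k$, and $\pi_k(i)$ otherwise. Let $\kappa$ be the largest power of two at most $\varepsilon/(64L)$, and put $\eta_k=\kappa/r_k\le1/4$.

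For each level $k\ge1$ with $U_k\ne\emptyset$, process $n_k=\lceil c_0L^2\ell r_k/\varepsilon^2\rceil$ blocks, where $c_0$ is a large constant:

1. Run the generators in $S_k$ on both seeds.
2. If every member of $U_k$ matches its parent on both seeds, record zero for every pair.
3. Otherwise apply Lemma 1, with parameter $\eta_k$, to the distinct responses. For every pair $(i,j)$, record
$$D_k=\widehat K(A_{\pi_k(i)},A'_{\pi_k(j)})-\widehat K(A_{\pi_{k-1}(i)},A'_{\pi_{k-1}(j)}). \tag{2}$$

The estimate $\widehat W_{ij}$ is $1/2$ plus the sum of its level averages.

**Theorem 2** (Accuracy and cost for any judge class)**.** *Let $T$ be a regular bound for $\mathcal H$. For every family obeying $q$ and every judge in $\mathcal H$, the procedure is accurate and*

$$G=O\Big(\frac{L^2\ell}{\varepsilon^2}\sum_{n:\rho_n>\varepsilon/16}\rho_n\Big),\qquad \mathbb EJ=O\Big(L^5\ell\max_{n:\rho_n>\varepsilon/16}T\Big(n+1,\frac{\varepsilon}{128L\rho_n}\Big)\Big). \tag{3}$$

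Fine levels contain many generators, but their corrections are usually zero. They therefore need few blocks and tolerate a large table bias. Appendix A gives the proof.

The mismatch probabilities need not be known. A pilot of $O(m\ell/\varepsilon)$ responses and no judgments succeeds with probability $1-\delta$. Given its success, the theorem holds for the true mismatch radii, with different numerical constants.

### 3.2 LOWER BOUNDS FOR EVERY MISMATCH PATTERN

**Theorem 3** (Joint lower bound)**.** *Suppose $\mathcal H$ contains a table with an entry at least $3/4$. Fix any $q$ and any $n$ with $\rho_n\ge1000\varepsilon$. Every procedure that is accurate for all families obeying $q$ and all judges in $\mathcal H$ has an instance with*

$$\mathbb EG=\Omega\Big(\frac{n\rho_n}{\varepsilon^2}\log\frac1\delta\Big),\qquad\mathbb EJ\ge\frac12\,C_\delta\Big(n+1,\frac{20\varepsilon}{\rho_n}\Big). \tag{4}$$

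*For strict rankings, the second bound can be replaced by $\Omega(n\rho_n^2\varepsilon^{-2}\log(1/\delta))$. For all deterministic judges, it can be replaced by $\Omega(n^2\rho_n^2\varepsilon^{-2}\log(1/\delta))$.*

The construction in Appendix B places an unknown table on a rare prompt and unknown response frequencies on a common one. Since

$$\max_n n\rho_n\le\sum_n\rho_n\le(1+\log m)\max_n n\rho_n,$$

the generation bounds agree up to logarithms and the constant in the cutoff. The judgment bounds agree whenever the table cost is itself regular, up to logarithmic factors in cost and accuracy. We do not claim tightness for irregular classes, apart from the two deterministic ones in the theorem.

### 3.3 EVERY PAIR AT ITS OWN SCALE

A common tolerance says nothing about pairs with $q_{ij}<\varepsilon$. To resolve those pairs too, we run all the two-generator evaluations on one stream of blocks.

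Call a pair *active* in a block if its generators differ on either seed. The pair stays *open* through its $k$th active block. In each block, run the generators that belong to an open pair. Then request one table for each connected component of the graph of open pairs, unless no pair in that component is active.

**Theorem 4** (All pairs for the price of a spanning tree)**.** *Let $q_{ij}>0$ be the true, unknown mismatch probabilities, and let $\eta\le1/2$. With probability $1-\delta$, one can achieve $|\widehat W_{ij}-W_{ij}|\le\eta q_{ij}$ for all $i\ne j$, with*

$$\mathbb EJ=O\big(\ell\log^3(1/\eta)\,T(m,\eta/32)\big).$$

*Generator $i$ is run $O(\ell\log(1/\eta)/(\eta^2\min_{j\ne i}q_{ij}))$ times in expectation. For ranking and Bradley–Terry judges, $\mathbb EJ=O(\ell\,m\log m/\eta^2)$.*

The judgment cost does not depend on the mismatch probabilities. The reason is a deterministic count. In a component of a block, let $y+1$ be the number of distinct values of $(A_i,A_i')$. Then

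$$\sum_{\text{blocks}}\ \sum_{\text{components}}y\le k(m-1). \tag{5}$$

To prove this, weight each pair by its closing time and take a maximum-weight spanning tree. In every block, the open edges of this tree span each component of the open graph. Deleting the active ones leaves pieces on which $(A_i,A'_i)$ is constant. Hence $y$ is at most the number of open, active tree edges in the component. Each tree edge is open and active exactly $k$ times, which gives (5).

Appendix A completes the proof. Theorem 3 with all distances equal shows that $\frac12C_\delta(m,20\eta)$ judgments are necessary when $\eta\le1/1000$.

## 4 COMPARING JUDGE MODELS

**Three models.** A *Bradley–Terry* table has $h(a,b)=v_a/(v_a+v_b)$ for positive weights of arbitrary range. A table is *strongly transitive* if some total order satisfies

$$0\le K(a,b),\,K(b,c)\le K(a,c)\qquad\text{whenever }a\succeq b\succeq c.$$

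It satisfies the *triangle inequality* if also $K(a,c)\le K(a,b)+K(b,c)$ for those triples. Orders and weights are unknown and depend on the prompt.

**Proposition 5** (Table costs)**.** *Let $w=n$ for Bradley–Terry tables, $w=n\min\{n,1/\eta\}$ for strongly transitive tables with the triangle inequality, and $w=n^2$ for strongly transitive or arbitrary tables. A constant multiple of $w\eta^{-2}\log^2(2m)$ is a regular bound, and the first also covers strict rankings. For $n\ge2$ and $\eta\le1/50$,*

$$C_\delta(n,\eta)=\Omega\big(w\eta^{-2}\log(1/\delta)\big)$$

*for each of the noisy classes listed.*

Appendix C gives the proof. Combining it with Theorems 2 and 3 yields Table 1.

Table 1: Optimal judgment cost, up to logarithmic factors. Sums run over $\rho_n>\varepsilon/16$ in the upper bounds and $\rho_n\ge1000\varepsilon$ in the lower bounds. Every row is attained with the optimal $\sum\rho_n/\varepsilon^2$ responses.

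| Judge at each prompt | Judgments | Sweep of $d$ parameters |
|---|---|---|
| Strict ranking or Bradley–Terry | $\varepsilon^{-2}\sum\rho_n^2$ | $\varepsilon^{-\max\{2,\,d\}}$ |
| Strongly transitive with triangle inequality | $\varepsilon^{-2}\sum\rho_n^2\min\{n,\rho_n/\varepsilon\}$ | $\varepsilon^{-\max\{4d/(d+1),\,d\}}$ |
| Strongly transitive, or arbitrary | $\varepsilon^{-2}\big(\sum\rho_n\big)^2$ | $\varepsilon^{-2d}$ |

For two generators, all three rows reduce to $q^2/\varepsilon^2$. The value of a consistent judge appears only in larger families. In the first row, the lower bound already holds for the win probabilities against $s_0$ alone. The whole leaderboard thus has nearly the same worst-case cost as one of its rows.

**Parameter sweeps.** The last column takes a fine grid in $[0,1]^d$ with $q_{ij}=\|\theta_i-\theta_j\|_\infty$ and fixed $d$, so that $\rho_n\asymp n^{-1/d}$. Separate evaluations on an $\varepsilon$-grid take $\varepsilon^{-2d-2}$ judgments. By contrast, a one-parameter sweep costs about as much as a single comparison, for any judge. With two parameters, the three models cost $\varepsilon^{-2}$, $\varepsilon^{-8/3}$ and $\varepsilon^{-4}$.

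**Agreement at every prompt.** The hard instance for the last row concentrates mismatches on rare prompts. If this is excluded, cancellation applies to both arguments of the judge.

**Theorem 6** (Second-order cancellation)**.** *Suppose $q$ is known and $\mathbb P(A_i\ne A_j\mid X)\le q_{ij}$ at every prompt. Put $V=\sum_{\rho_n>\varepsilon/16}\rho_n^2$. For arbitrary judges, an accurate procedure has*

$$\mathbb EJ=O\big(L^4\ell\,(V+V^2)/\varepsilon^2\big).$$

*If $\rho_n^2\ge1000\varepsilon$, every accurate procedure has a single-prompt instance with $\mathbb EJ=\Omega((n\rho_n^2+n^2\rho_n^4)\varepsilon^{-2}\log(1/\delta))$.*

In this setting, intransitivity costs at most logarithmic factors until $V$ exceeds one. Appendix D gives the proof.

## 5 RELATED WORK

**Coupled evaluation.** Benz et al. (2026) evaluate language models under shared randomness. Luo & Cheng (2026), our starting point, establish the two-generator laws. We use their two-seed blocks, their crossed score in Theorem 4, and their device of hiding frequencies and qualities in one instance. Zhang et al. (2026) remove cancelling scalar scores from reports on several checkpoints, and consider couplings along a total-variation spanning tree. They study exact recovery of sample statistics under a pointwise scorer.

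**Multilevel estimation.** Telescoping over nested approximations is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The mixed differences in Theorem 6 follow the multi-index method (Haji-Ali et al., 2016), and Lemma 1 follows Rhee & Glynn (2015). Our contribution is the reduction to one comparison table, the resulting laws for every mismatch pattern, and the scale-free count (5).

**Learning from comparisons.** Ailon & Mohri (2008) analyze QuickSort on arbitrary tournaments. Its preservation of Bradley–Terry marginals is due to Ailon (2008). Falahatgar et al. (2017a;b) show that approximate ranking is nearly linear under strong transitivity with the triangle inequality, and quadratic without it. Basu Roy Chowdhury et al. (2026) allocate pairwise evaluations within a ranker of language models. Our assumptions concern responses at each prompt, and the generators need not admit a ranking.

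## 6 CONCLUSION

The mismatch radii of a family and the cost of one comparison table determine the cost of its leaderboard. Generation depends on the sum of the radii. Judgment ranges from the sum of their squares to the square of their sum, according to the consistency of the judge. The exact logarithmic factors remain open.

## A GUARANTEES FOR THE TWO PROCEDURES

We use the Bernstein–Freedman inequality (Freedman, 1975). If martingale differences are bounded by $R$ and have total conditional variance at most $v$, their sum exceeds $t$ in magnitude with probability at most $2\exp(-t^2/(2v+2Rt/3))$.

**Accuracy in Theorem 2.** Replacing $i,j$ by $\pi_L(i),\pi_L(j)$ changes $W_{ij}$ by at most $2r_L\le\varepsilon/4$. With $K$ in place of $\widehat K$, the means of (2) telescope to $W_{\pi_L(i)\pi_L(j)}-1/2$.

The two terms of $D_k$ are the same table entry except on an event of probability at most $4r_k$, which is determined by the responses. Apply (1) conditionally on the block, with $B=O(L)$. The bias of $D_k$ is at most $4r_k\cdot4\eta_k=16\kappa$, and

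$$\mathbb ED_k^2=O(Lr_k),\qquad|D_k|\le12r_k/\kappa=O(Lr_k/\varepsilon).$$

The total bias is at most $16L\kappa\le\varepsilon/4$. The independent summands $D_k/n_k$ have total variance $O(\varepsilon^2/(c_0\ell))$ and magnitude $O(\varepsilon/(c_0\ell))$. For large $c_0$, their sum deviates from its mean by more than $\varepsilon/2$ with probability at most $\delta/m^2$. A union bound proves accuracy.

**Generation cost.** Put $N_k=|S_k|$. Each processed level has $N_k\le2(N_k-1)$ and uses $2N_kn_k$ responses. Since $r_L>\varepsilon/16$,

$$\sum_k(N_k-1)r_k=\sum_n\ \sum_{k\le L:\,r_k<\rho_n}r_k\le2\sum_{\rho_n>\varepsilon/16}\rho_n .$$

**Judgment cost.** Sums below run over processed levels. In a level-$k$ block and for $l\le k$, let $Y_l$ count the mismatches between members of $U_l$ and their parents, over both seeds. Then $Y_l\le2N_l$ and $\mathbb EY_l\le4N_lr_l$.

If a table is requested, then $Y_k\ge1$. Its size $M$ therefore satisfies

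$$M\le2+\sum_{l\le k}Y_l\le3L\max_lY_l.$$

Set $M=0$ otherwise, and put $T(0,\cdot)=0$. Regularity in $n$ gives $T(Y_l,\eta)\le2(Y_l/N_l)T(N_l,\eta)$, and hence

$$\mathbb E\,T(M,\eta_k)\le9L^2\sum_{l\le k}\mathbb E\,T(Y_l,\eta_k)\le72L^2\sum_{l\le k}r_lT(N_l,\eta_k).$$

Since $\eta_l\le\eta_k$, regularity in $\eta$ gives $\eta_k^2T(N_l,\eta_k)\le(\kappa/r_l)^2T(N_l,\eta_l)$. By Lemma 1, level $k$ costs in expectation at most

$$O(L^2)\,n_k\eta_k^2\,\mathbb E\,T(M,\eta_k)=O(L^4\ell)\sum_{l\le k}\frac{r_k}{r_l}\,T(N_l,\eta_l).$$

Summing the geometric series in $k$ gives $O(L^4\ell)\sum_lT(N_l,\eta_l)$. For $n=N_l-1$, we have $\rho_n>r_l>\varepsilon/16$ and $\eta_l>\varepsilon/(128L\rho_n)$. This proves (3). □

**Unknown mismatch.** Let $q$ be the true mismatch. Run all generators on $O(\ell/\varepsilon)$ seeds at fresh prompts, and let $\hat q$ be the empirical mismatch. Chernoff bounds give, with probability $1-\delta$ and for all pairs,

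$$q\le2\hat q+\varepsilon/200,\qquad\hat q\le2q+\varepsilon/200.$$

The family then obeys the metric with off-diagonal entries $q'=\min\{1,2\hat q+\varepsilon/200\}$. Among any $n+1$ generators, two are within true distance $2\rho_n$. The radii of $q'$ therefore satisfy $\rho_n'\le8\rho_n+3\varepsilon/200$. In particular, $\rho'_n>\varepsilon/16$ implies $\rho_n>\varepsilon/200$ and $\rho'_n\le11\rho_n$. Apply Theorem 2 with $q'$.

**Accuracy in Theorem 4.** Use Lemma 1 with the largest $\eta'=2^{-B}\le\eta/16$, and set $k=\lceil c_0B\ell/\eta^2\rceil$. Fix a pair. Its activity probability $p$ lies in $[q_{ij},2q_{ij}]$. The crossed score

$$Z=\tfrac12\big(K(A_i,A_j')+K(A_i',A_j)\big)$$

has mean $W_{ij}-1/2$ and vanishes on inactive blocks. Thus $W_{ij}-1/2=p\mu$, where $\mu=\mathbb E[Z\mid\text{active}]$ and $|\mu|\le1/2$.

Let $\hat\mu$ average this score over the first $k$ active blocks, with $\widehat K$ in place of $K$. If $\tau_{ij}$ is the closing time, set $\hat p=k/\tau_{ij}$ and return $1/2+\hat p\hat\mu$.

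Given the history through one active block, the next active block has the law of a fresh block conditioned on activity. The bounds (1) hold whichever other responses share its table. Each score therefore has conditional mean within $2\eta'$ of $\mu$, conditional second moment at most $9B$, and magnitude at most $6/\eta'$.

Freedman's inequality and Chernoff bounds give $|\hat\mu-\mu|\le\eta/4$ and $|\hat p-p|\le\eta p/4$, except with probability $\delta/m^2$. The error is then at most $7\eta p/16\le\eta q_{ij}$.

**Cost in Theorem 4.** A component with $y\ge1$ has at most $2(y+1)\le4y$ distinct responses. By regularity, its table costs $O(B^2\eta'^2)(y/m)T(m,\eta')$ in expectation. Now sum using (5).

For ranking and Bradley–Terry judges, replace Lemma 1 by one run of QuickSort (Appendix C). It is unbiased and bounded, and costs $O(y\log m)$. Then $k=O(\ell/\eta^2)$ suffices, and (5) gives the stated bound.

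Generator $i$ is run $2\max_j\tau_{ij}$ times. Put $d_i=\min_{j\ne i}q_{ij}$. For $t\ge2k/d_i$, a Chernoff bound gives $\mathbb P(\max_j\tau_{ij}>t)\le me^{-td_i/8}$. Since $k\ge c_0\log m$, the expectation is $O(k/d_i)$. □

## B JOINT LOWER BOUND FOR AN ARBITRARY METRIC

**Change of measure.** Suppose two environments differ only in the means of some independent Bernoulli variables, each with Kullback–Leibler divergence at most $\lambda$. Suppose an output event has probability at least $1-2\delta$ in the first and at most $2\delta$ in the second. In the first environment, the expected number of those variables observed is at least

$$\mathrm{kl}(1-2\delta,2\delta)/\lambda\ge\log(1/\delta)/(2\lambda) \tag{6}$$

(Kaufmann et al., 2016, Lemma 1). We also use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

**Random cells.** Put $\rho=\rho_n$. Each seed contains a radius $R$, uniform on $[0,\rho/2)$. Generator $i$ lies in cell $a\in\{1,\dots,n\}$ if $q(i,s_a)\le R$, and in cell $0$ if there is no such $a$. Each generator is within distance less than $\rho/2$ of at most one center, so cells are well defined. For $0\le a\le n$, generator $s_a$ always lies in cell $a$.

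If $i$ lies in a nonzero cell $a$ and $j$ does not lie in that cell, then $q(i,s_a)\le R<q(j,s_a)$. This has probability at most $2q_{ij}/\rho$. By symmetry,

$$\mathbb P(i,j\text{ lie in different cells})\le4q_{ij}/\rho. \tag{7}$$

**The instances.** Put $p=\rho/20$. At a rare prompt of probability $p$, generators in cell $a$ return $y_a$. The table on $y_0,\dots,y_n$ is any member of $\mathcal H$.

The other prompt has two responses $g,c$, with a fixed value $h(g,c)\ge3/4$. Each seed also contains independent bits $\zeta_1,\dots,\zeta_n$ with means $p_a\in[p,2p]$. Cell $a\ge1$ returns $g$ if $\zeta_a=1$, and $c$ otherwise. Cell $0$ returns $c$, and we set $p_0=0$.

Generators in different cells mismatch with probability at most $5p=\rho/4$. By (7), the family obeys $q$. Moreover,

$$W_{s_as_b}=\tfrac12+pK(y_a,y_b)+(1-p)(p_a-p_b)K(g,c). \tag{8}$$

The base instances have $p_a=p$ for all $a\ge1$.

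**Generation cost for every table.** Raise one $p_a$ by $10\varepsilon\le p$. By (8), $W_{s_as_0}$ changes by more than $2\varepsilon$. The divergence per bit $\zeta_a$ is $O(\varepsilon^2/p)$.

Reveal $R$ for free, so that each run exposes at most one bit. By (6), a base instance exposes $\Omega(p\varepsilon^{-2}\log(1/\delta))$ bits with index $a$ in expectation. Summing over $a$ proves the generation bound on every base instance.

**Judgment cost.** A table learner can simulate a base instance and forward the judgments at the rare prompt to its own oracle. By (8), it recovers the table within $\varepsilon/p=20\varepsilon/\rho$, with probability $1-\delta$. Some table therefore costs at least $\frac12C_\delta(n+1,20\varepsilon/\rho)$. The generation bound holds for this same table, proving (4).

**Deterministic judges.** Split the rare prompt into $M$ equally likely prompts. Give each prompt $x$ independent fair bits $\sigma_{x,1},\dots,\sigma_{x,n}$. Rank $y_a$ above $y_0$ exactly when $\sigma_{x,a}=1$, and order each side by index. Every judgment is a function of at most two bits.

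In alternative $a$, the bits $\sigma_{x,a}$ have mean $1/2+4\varepsilon/p$. The prior mean of $W_{s_as_0}$ moves by $4\varepsilon$. For large $M$, its realized value is within $\varepsilon/2$ of its prior mean with probability $1-\delta$, under either prior.

Apply (6) to the event that the estimate is within $3\varepsilon/2$ of the base mean, and sum over $a$. This gives $\mathbb EJ=\Omega(np^2\varepsilon^{-2}\log(1/\delta))$ on average over the rankings, and hence for one realization. The generation bound holds for every realization.

For arbitrary deterministic judges, hide one bit for each of the $\binom{n+1}2$ pairs at each rare prompt. The same argument, summed over pairs, gives the factor $n^2$. □

## C THE COST OF ONE TABLE IN EACH MODEL

**QuickSort.** Choose a uniform pivot, compare every other response with it once, place winners before it and losers after it, and recurse. No pair is compared twice, so all verdicts may be fixed in advance as a tournament.

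Any $t$ vertices of a tournament have average out-degree at least $(t-1)/2$. In a group of size $n\ge8$, at most $n/4+1$ vertices therefore have out-degree below $n/8$, and likewise for in-degree. With probability at least $1/4$, both new groups have size at most $7n/8$. The expected total cost is thus $O(n\log n)$ for every judge.

**Bradley–Terry tables and rankings.** Consider the round that separates $a$ from $b$. If one of them is the pivot, then $a$ goes first with probability $h(a,b)$. For another pivot $c$, the odds that $a$ goes first, given separation, are

$$h(a,c)h(c,b):h(b,c)h(c,a)=v_a:v_b.$$

Thus $a$ precedes $b$ with probability exactly $h(a,b)$. This also holds for strict rankings. Averaging $O(\log n/\eta^2)$ sorts learns the table at cost $O(n\log^2n/\eta^2)$.

**Arbitrary tables.** Estimating each entry separately costs $O(n^2\log n/\eta^2)$.

**Strong transitivity with the triangle inequality.** For all $a,b,c$,

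$$K(a,c)-K(a,b)\le2\max\{K(b,c),0\}. \tag{9}$$

If $c\succeq b$, the left side is nonpositive. If $b\succeq a\succeq c$, both $K(a,c)$ and $K(b,a)$ are at most $K(b,c)$. The remaining cases follow from the triangle inequality.

Put $\beta=\eta/16$. When an entry is first needed, estimate it from $O(\log n/\beta^2)$ judgments. With probability $2/3$, all potential estimates are within $\beta$. Assume this event, and run QuickSort on the signs of the estimates.

If $b$ precedes $c$, their separating pivot $z$ has $K(z,b)\le\beta$ and $K(c,z)\le\beta$. By (9), $K(c,b)\le3\beta$. A second use of (9) gives $K(a,b)\le K(a,c)+6\beta$ for every $a$. Between any two positions in the sorted order, a row therefore falls by at most $6\beta$, and its estimates fall by at most $8\beta$.

Learn each row by bisection. Estimate the endpoints of an interval, and split it if the estimates rise by more than $9\beta$. Otherwise fill its interior with the left estimate, which has error at most $16\beta$.

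If $s$ intervals split at one depth, their total net rise exceeds $9\beta s-8\beta(s-1)$. Hence $s\le1/\beta$, and we abort if this bound is violated. The learner needs $O(n\log n/\beta)$ entries in expectation, at total cost $O(n\log^2n/\eta^3)$. Use the cheaper of this learner and entrywise estimation. All three bounds in Proposition 5 satisfy the regularity conditions by inspection.

**Lower bounds.** Put $\gamma=3\eta$. Each alternative below changes entries by $\gamma$, with divergence $O(\gamma^2)$ per judgment. By (6), the changed entries receive $\Omega(\eta^{-2}\log(1/\delta))$ expected judgments under the base table.

- *Bradley–Terry.* Start from equal weights, and raise one weight so that its response wins with probability $1/2+\gamma$. There are $n$ alternatives, and each judgment counts for at most two.
- *Strongly transitive or arbitrary.* Start from $K=0$ and raise one entry $K(a,b)$. Ordering $a$ first and $b$ last shows strong transitivity. There are $\binom n2$ alternatives.
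- *With the triangle inequality.* Put $t=\lfloor1/(8\gamma)\rfloor\ge2$ and $K(a,b)=1/4+\gamma\min\{b-a,t\}$ for $a<b$. Raising one entry with $b-a<t$ preserves strong transitivity. All these entries remain in $[1/4,3/8]$, so the triangle inequality holds. There are $\Omega(n\min\{n,1/\eta\})$ alternatives.

Summing over alternatives proves Proposition 5. □

## D MIXED DIFFERENCES UNDER AGREEMENT AT EVERY PROMPT

**Upper bound.** For $u\in U_k$ with $k\ge1$, let $\nu_u$ be the point mass at $A_u$ minus the point mass at its parent's response. Put $U_0=\{s_0\}$, and let $\nu_{s_0}$ be the point mass at $A_{s_0}$. Define $\nu'_u$ from the second seed, and extend $K$ bilinearly. Then

$$W_{\pi_L(i)\pi_L(j)}-\tfrac12=\sum_{u,v}\mathbb E\,K(\nu_u,\nu'_v),$$

where $u$ and $v$ range over the parent chains from $\pi_L(i)$ and $\pi_L(j)$ to $s_0$. There are at most $(L+1)^2$ terms, and the term $(s_0,s_0)$ is zero.

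Put $z_0=1$ and $z_k=2r_k$ for $k\ge1$. The two seeds are independent given the prompt. For $u\in U_k$ and $v\in U_l$, both signed measures are therefore nonzero with probability at most $z_kz_l$. On that event, at most four judgments give an unbiased estimate bounded by $2$. Otherwise the value is zero and no judgment is made.

Let $e=\varepsilon/(2(L+1)^2)$, and omit level pairs with $2z_kz_l\le e$. For each remaining level pair, $O(\ell z_kz_l/e^2)$ blocks estimate all its terms within $e$, by Bernstein's inequality and a union bound over at most $m^2$ terms in total. The error in $W_{ij}$ is at most $\varepsilon/2+2r_L\le\varepsilon$.

Each $s_n\in U_k$ has $z_k<2\rho_n$. Hence

$$\mathbb EJ=O(\ell/e^2)\sum_{(k,l)\ne(0,0)}|U_k||U_l|z_k^2z_l^2\le O(\ell/e^2)\big((1+4V)^2-1\big).$$

**Lower bound.** Use one prompt and the cells of Appendix B. Independently, each cell $a\ge1$ returns $y_a$ with probability $p=\rho_n/8$, and $c$ otherwise. Cell $0$ returns $c$. By (7), the family obeys $q$.

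Start from $K=0$. Raising $K(y_a,c)$ by $3\varepsilon/p$ changes $W_{s_as_0}$ by $3\varepsilon$. Raising $K(y_a,y_b)$ by $3\varepsilon/p^2\le1/4$ changes $W_{s_as_b}$ by $3\varepsilon$. Applying (6) to each of these distinct entries gives

$$\mathbb EJ=\Omega\Big(\Big(np^2+\binom n2p^4\Big)\frac{\log(1/\delta)}{\varepsilon^2}\Big),$$

which proves Theorem 6. □
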